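# A SHORT PROOF OF THE BAHADUR REPRESENTATION FOR CONVEX M ESTIMATES BASED ON U FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Bose's almost sure representation for minimizers of convex U statistics, using neither truncation nor triangulation. Under his smoothness conditions with exponent $s$, a single argument covers bounded subgradients when $s=1$ and, when $0\le s<1$, subgradients with locally bounded moments of order $4/(1-s)$, in every dimension.

**Key Words and Phrases:** M estimates, U statistics, Bahadur representation, convexity, monotone subgradient, $L^1$ median, Oja median.

**AMS Subject classification:** Primary: 62F12, Secondary: 60E15, 60F15, 62H12.

**1. Introduction.** Let $X_1,X_2,\ldots$ be i.i.d. and let $q(\theta,x_1,\ldots,x_m)$ be convex in $\theta\in\mathbb R^d$ and symmetric in the other arguments. The minimizer $\theta_0$ of $Eq(\theta,X_1,\ldots,X_m)$ is estimated by a minimizer $\theta_n$ of the corresponding U statistic. A representation in the sense of Bahadur (1966) writes $\theta_n-\theta_0$ as a U statistic plus a remainder with an almost sure bound.

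For $m=1$, Haberman (1989) used convexity to obtain consistency and asymptotic normality, and Niemiro (1992) obtained a representation. Bose (1996, Theorem 5; published as Bose (1998)) extended the representation to all $m$. Bose and Chatterjee (2018) give a textbook account of this class of estimates. The more recent papers of Brunel (2025) and Ferger (2025) study their limit distributions.

The proofs known to us of Bose's theorem follow Niemiro's plan. A moderate deviation inequality is derived by truncation and applied to the sample subgradient at each point of a net. A triangulation lemma extends the bound from the net to a whole ball. The minimizer is then located with the help of this uniform approximation and the law of the iterated logarithm (LIL).

We keep the net and the LIL, and make two changes.

First, the uniform approximation is unnecessary. A point far from the linear approximation to $\theta_n$ is ruled out as a minimizer by the subgradient inequality at *one* point of the net.

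Second, truncation is unnecessary. By convexity, the increments of the subgradient over a small ball have an envelope $F$ determined by $2^d$ fixed points. If $f$ is a coordinate of an increment, then $F-f$ and $F+f$ are nonnegative, so two moments give their U statistics Gaussian lower tails. This pays for the union bound over the net. There remains the U statistic of $F$ itself, for which a fourth moment is enough.

The resulting proof also gives more. When the smoothness exponent $s$ of Section 2 is less than 1, the required moment order drops from $r>(8+d(1+s))/(1-s)$ to $r\ge4/(1-s)$. The case $s=1$ with bounded subgradient needs no separate treatment. The argument for that case in Bose (1996) has a gap, which we describe after Theorem 2.

The ingredients are classical. Arguing along a ray from an approximate minimizer is standard; see Niemiro (1992) and Hjort and Pollard (1993, Lemma 2). Locating a zero of a monotone map by test points is the device of Minty (1962). Our Lemma 1 is a quantitative form of the local boundedness of monotone maps (Rockafellar (1969)). The lower tail bound for nonnegative summands can be found in Maurer (2003). Tail bounds for maxima in terms of moments of an envelope, of which our Lemma 2 is an elementary instance, are obtained by truncation in Lederer and van de Geer (2014). Our contribution is the way these ideas are combined.

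The theorems and two applications are stated in Section 2. They are proved in Section 3, which ends with the two lemmas.

**2. Main results and examples.** Put $Z=(X_1,\ldots,X_m)$. By a *kernel* we mean a measurable symmetric function of $m$ observations. For an integrable kernel $f$ write

$$Pf=Ef(Z),\qquad U_nf=\binom nm^{-1}\sum_{1\le i_1<\cdots<i_m\le n}f(X_{i_1},\ldots,X_{i_m}),\qquad W_nf=U_nf-Pf .$$

Let $q(\theta,\cdot)$ be a real valued kernel for each $\theta\in\mathbb R^d$, and let $Q(\theta)=Pq(\theta,\cdot)$ and $Q_n(\theta)=U_nq(\theta,\cdot)$. We assume throughout:

(I) For each $z$, the function $q(\cdot,z)$ is convex.

(II) $Q$ is finite and has a unique minimizer $\theta_0$.

Let $g(\theta,z)$ be a subgradient of $q(\cdot,z)$ at $\theta$, measurable and symmetric[^1] in $z$. Define

$$G(\theta)=Pg(\theta,\cdot),\qquad D(\theta,z)=g(\theta,z)-g(\theta_0,z),\qquad S_n=\binom nm U_ng(\theta_0,\cdot).$$

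Since $G(\theta)$ is a subgradient of $Q$, it equals $\nabla Q(\theta)$ whenever the latter exists. In the next three conditions $s\in[0,1]$ is fixed, and the bounds are to hold for all $\theta$ in a neighbourhood of $\theta_0$, including $\theta_0$ itself.

(III) $|G(\theta)-H(\theta-\theta_0)|=O(|\theta-\theta_0|^{(3+s)/2})$ for a symmetric positive definite matrix $H$. In particular $G(\theta_0)=0$.

(IV) $E|g(\theta_0,Z)|^2<\infty$ and $E|D(\theta,Z)|^2=O(|\theta-\theta_0|^{1+s})$.

(V) $E|D(\theta,Z)|^4=O(|\theta-\theta_0|^{2s})$.

THEOREM 1. *Let (I)–(V) hold for some $0\le s\le1$. Then almost surely $Q_n$ attains its minimum for all large $n$, and every choice of minimizers $\theta_n$ satisfies*

$$n^{1/2}(\theta_n-\theta_0)=-H^{-1}n^{1/2}\binom nm^{-1}S_n+O\big(n^{-(1+s)/4}(\log n)^{1/2}(\log\log n)^{(1+s)/4}\big).\tag{2.1}$$

THEOREM 2. *The conclusion of Theorem 1 holds under (I)–(IV) in each of the following cases:*

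*(a) $0\le s<1$ and, for some $r\ge4/(1-s)$, $E|g(\theta,Z)|^r$ is bounded in a neighbourhood of $\theta_0$;*

*(b) $s=1$ and $g$ is bounded.*

Theorem 2 contains all of Theorem 5 of Bose (1996). His conditions (I)–(III) are our (I) and (II). His (VI) and (VII) give our (III) with $H=\nabla^2Q(\theta_0)$. His (IV) and (VIII) give our (IV). When $s<1$, his (IV) and (IX) give (a) with $r>(8+d(1+s))/(1-s)$. His final assertion is case (b).

For case (b), the report uses an exponential bound whose parameter is restricted to $t\le n^{-1/2}[n/m]v_n/(2m_n)$. Here $m_n$ is a bound on the kernel, in general of constant order, and $v_n$ is of order $(n^{-1}\log\log n)^{1/2}$ when $s=1$. Thus $t=O((\log\log n)^{1/2})$ is required, whereas the proof takes $t$ to be a multiple of $(\log n)^{1/2}$. (This remark refers to the report; we have not checked it against the journal version.) The proof below shows that the assertion itself is correct.

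EXAMPLE 1. ($L^1$ median and Hodges–Lehmann estimate). Let $d\ge2$, $m=1$ and $q(\theta,x)=|x-\theta|-|x|$. Suppose that the law of $X_1$ is not concentrated on a line and that its median $\theta_0$ satisfies $E|X_1-\theta_0|^{-2}<\infty$. Here $g(\theta,x)=\psi(\theta-x)$, where $\psi(y)=y/|y|$ and $\psi(0)=0$. For $y\ne0$ the Jacobian of $\psi$ is $\dot\psi(y)=|y|^{-1}(I-\psi(y)\psi(y)^T)$, and

$$|\psi(y+w)-\psi(y)|\le\frac{2|w|}{|y|},\qquad|\psi(y+w)-\psi(y)-\dot\psi(y)w|\le\frac{C|w|^2}{|y|^2}.$$

The second bound follows from Taylor's formula if $|w|\le|y|/2$, and from the first bound otherwise. There is no atom at $\theta_0$, so $Q$ is differentiable there and $G(\theta_0)=0$. Hence (III) and (IV) hold with $s=1$ and the positive definite matrix $H=E\dot\psi(\theta_0-X_1)$. By Theorem 2(b), the remainder in (2.1) is $O(n^{-1/2}(\log n\log\log n)^{1/2})$. This is the fastest rate in Proposition 1 of Bose (1996). Imposing the same assumptions on $(X_1+\cdots+X_m)/m$ gives this rate for the Hodges–Lehmann estimate of order $m$.

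EXAMPLE 2. (Oja's median). For the median of Oja (1983), $m=d$ and, up to a constant factor, $q(\theta,Z)=|\theta^TY-V|-|V|$. Here $V$ and the coordinates of $Y$ are determinants formed from $X_1,\ldots,X_d$; see Bose (1996, Example 3). Take $g(\theta,Z)=Y\operatorname{sign}(\theta^TY-V)$, so that $|g|\le|Y|$. Each term in these determinants has at most one factor from each $X_i$, so by independence $E|X_1|^4<\infty$ implies $E|Y|^4<\infty$. Consequently, if (II)–(IV) hold with $s=0$, a fourth moment of $X_1$ gives (2.1) in every dimension. The earlier theorem requires a moment of $g$ of order greater than $8+d$.

**3. Proofs.** For $n\ge16$ let

$$\delta_n=(n^{-1}\log\log n)^{1/2},\qquad\varepsilon_n=\delta_n^{(1+s)/2}(n^{-1}\log n)^{1/2}.$$

The remainder in (2.1) is $O(n^{1/2}\varepsilon_n)$. The sequence $\delta_n$ decreases, and

$$n\delta_n^2\ge1,\qquad\max\big(n^{-1},\delta_n^{(3+s)/2}\big)\le\varepsilon_n=o(\delta_n),\qquad\varepsilon_N\le2\varepsilon_n\ \text{ for }N\le n<2N.\tag{3.1}$$

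We use three textbook facts about a square integrable kernel $f$; see Serfling (1980, Sections 5.1, 5.3 and 5.4).

(A) The sequence $(U_nf)_{n\ge m}$ is a reverse martingale.

(B) Let $k=[N/m]\ge1$. Then $U_Nf$ is an average of variables, each distributed as the mean of $k$ independent copies of $f(Z)$ (Hoeffding (1963)).

(C) Almost surely, $\limsup_n|W_nf|/\delta_n$ is at most a finite nonrandom constant. This is the upper half of the LIL, and it needs no nondegeneracy assumption.

PROOF OF THEOREM 1. Replacing $q(\theta,z)$ by $q(\theta_0+H^{-1/2}\theta,z)$ and $g(\theta,z)$ by $H^{-1/2}g(\theta_0+H^{-1/2}\theta,z)$, we may suppose that $\theta_0=0$ and $H=I$. Let $G_n(x)=U_ng(x,\cdot)$, which is a subgradient of $Q_n$ at $x$, and let $T_n=-G_n(0)$. We must show that $\theta_n-T_n=O(\varepsilon_n)$ almost surely. Since $G(0)=0$, fact (C) gives a constant $A>1$ such that almost surely

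$$|T_n|\le(A-1)\delta_n\quad\text{for all large }n.\tag{3.2}$$

*Step 1: the subgradient on a grid.* Let $N$ run through large powers of 2, and put

$$\Gamma_N=\{x\in N^{-1}\mathbb Z^d:\ |x|\le A\delta_N\}.$$

For large $N$ this set has at most $N^d$ points. Let $F_N(z)$ be three times the largest $\ell^1$ norm of $D(y,z)$ over the $2^d$ vertices $y$ of the cube $[-2A\delta_N,2A\delta_N]^d$. By Lemma 1 below, $F_N$ dominates the absolute value of every coordinate of $D(x,\cdot)$, for every $x\in\Gamma_N$. Apply (IV) and (V) at the vertices and use $N\delta_N^2\ge1$. For some constant $C\ge1$ and $v=C\delta_N^{1+s}$, this gives

$$PF_N^2\le v,\qquad PF_N^4\le C\delta_N^{2s}\le Nv^2.$$

Now apply Lemma 2 below to these coordinates, of which there are at most $dN^d$, with $t^2=8(d+1)\log N$. For some constant $C'$,

$$P\Big(\sup_{n\ge N}\max_{x\in\Gamma_N}|W_nD(x,\cdot)|>C'\varepsilon_N\Big)\le\frac{2d}N+\frac{4m+3}{(\log N)^2}.$$

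The right side is summable over the powers of 2. Moreover,

$$G_n(x)-(x-T_n)=W_nD(x,\cdot)+(G(x)-x),$$

and the last term is $O(\varepsilon_N)$ uniformly on $\Gamma_N$, by (III) and (3.1). By the Borel–Cantelli lemma there is a constant $B$ such that, almost surely, for all large $N$,

$$|G_n(x)-(x-T_n)|\le B\varepsilon_N\qquad(n\ge N,\ x\in\Gamma_N).\tag{3.3}$$

*Step 2: one test point.* Fix an outcome for which (3.2) and (3.3) hold. Let $n$ be large and let $N$ be the power of 2 with $N\le n<2N$. Put $\rho=3(B+\sqrt d)\varepsilon_N$, and let $K$ be the closed ball of radius $2\rho$ about $T_n$. By (3.1) and (3.2), $K\subset\{x:|x|\le A\delta_N\}$.

Take any $\theta\notin K$ and write $\theta=T_n+(\rho+\ell)u$, where $|u|=1$ and $\ell>\rho$. Let $x$ be a point of $N^{-1}\mathbb Z^d$ nearest to $T_n+\rho u$. Then

$$|x-T_n-\rho u|\le\sqrt d/N\le\sqrt d\,\varepsilon_N\le\rho/3 .$$

Hence $x\in K$, and so $x\in\Gamma_N$. This display and (3.3) yield

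$$|G_n(x)-\rho u|\le(B+\sqrt d)\varepsilon_N=\rho/3,\qquad|(\theta-x)-\ell u|\le\ell/3 .$$

The subgradient inequality at $x$ therefore gives

$$Q_n(\theta)-Q_n(x)\ge\langle G_n(x),\theta-x\rangle\ge\rho\ell\Big(1-\frac13-\frac13-\frac19\Big)>0 .$$

Thus the value of $Q_n$ at any point outside $K$ exceeds its value at some point of $K$. Being finite and convex, $Q_n$ is continuous. It therefore attains its minimum, and all its minimizers lie in $K$. Finally, $|\theta_n-T_n|\le2\rho\le12(B+\sqrt d)\varepsilon_n$ by (3.1). ∎

PROOF OF THEOREM 2. It suffices to check (V). Write $D=D(\theta,Z)$. In case (a), $r\ge4$ and $E|D|^r$ is bounded near $\theta_0$. By Hölder's inequality and (IV),

$$E|D|^4\le(E|D|^2)^{(r-4)/(r-2)}(E|D|^r)^{2/(r-2)}=O\big(|\theta-\theta_0|^{(1+s)(r-4)/(r-2)}\big).$$

The exponent is at least $2s$ exactly when $r(1-s)\ge4$. In case (b), $E|D|^4=O(E|D|^2)=O(|\theta-\theta_0|^2)$. ∎

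LEMMA 1. (Envelope) *Let $h$ be a subgradient of a convex function on $\mathbb R^d$, and let $D(x)=h(x)-h(0)$. If $|x|\le a$, where $a>0$, then*

$$|D(x)|_1\le3\max_{y\in\{-2a,2a\}^d}|D(y)|_1,$$

*where $|\cdot|_1$ is the $\ell^1$ norm.*

PROOF. Adding the subgradient inequalities at $x$ and $y$ gives $\langle D(y)-D(x),y-x\rangle\ge0$. Choose the vertex $y$ so that $y_iD_i(x)\ge0$ for every $i$. Each $y_i-x_i$ has the sign of $y_i$ and has modulus between $a$ and $3a$. Hence

$$a|D(x)|_1\le\langle D(x),y-x\rangle\le\langle D(y),y-x\rangle\le3a|D(y)|_1 .\qquad∎$$

LEMMA 2. (Maximal inequality) *Let $N\ge m$, $k=[N/m]$ and $v>0$. Let $f_1,\ldots,f_J$ and $F$ be real valued kernels with $|f_j|\le F$, $PF^2\le v$ and $PF^4\le Nv^2$. Then for every $t>0$,*

$$P\Big(\sup_{n\ge N}\max_{j\le J}|W_nf_j|>2t\sqrt{v/k}\Big)\le2Je^{-t^2/8}+(4m+3)t^{-4}.$$

PROOF. Let $f$ be a square integrable kernel, and let $\bar\xi$ be the mean of $k$ independent copies of $\xi=f(Z)-Pf$. Doob's inequality with (A), followed by Jensen's inequality with (B), shows that for convex $\phi\ge0$ and $c>0$,

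$$P\Big(\sup_{n\ge N}\phi(W_nf)>c\Big)\le c^{-1}E\phi(W_Nf)\le c^{-1}E\phi(\bar\xi).\tag{3.4}$$

Put $\tau=t\sqrt{v/k}$. The lemma rests on the identity

$$\pm W_nf_j=W_nF-W_n(F\mp f_j).\tag{3.5}$$

First let $f$ be one of the $2J$ kernels $F\mp f_j$. Then $f\ge0$ and $Pf^2\le4v$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have for $\lambda>0$

$$Ee^{-\lambda\xi}\le e^{\lambda Pf}(1-\lambda Pf+2\lambda^2v)\le e^{2\lambda^2v}.$$

Taking $\phi(y)=e^{-k\lambda y}$, $c=e^{k\lambda\tau}$ and $\lambda=\tau/(4v)$ in (3.4), we get

$$P\Big(\inf_{n\ge N}W_nf<-\tau\Big)\le e^{-k\lambda\tau+2k\lambda^2v}=e^{-t^2/8}.$$

Next let $f=F$. Then $E\xi^2\le v$. Since $F\ge0$, we also have $E\xi^4\le PF^4+(PF)^4\le2Nv^2\le4mkv^2$. Hence

$$E\bar\xi^{\,4}=k^{-4}\{kE\xi^4+3k(k-1)(E\xi^2)^2\}\le(4m+3)v^2/k^2 .$$

Taking $\phi(y)=y^4$ and $c=\tau^4$ in (3.4), we get

$$P\Big(\sup_{n\ge N}|W_nF|>\tau\Big)\le(4m+3)t^{-4}.$$

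Outside these $2J+1$ events, (3.5) gives $|W_nf_j|\le2\tau$ for all $j$ and all $n\ge N$. ∎

[^1]: Symmetry is no restriction. Averaging $g$ over the permutations of $z$ gives a subgradient with the same $G$ and preserves the bounds we assume. Under (IV) it changes $S_n$ only on a null set. Indeed, any other subgradient $\tilde g$ at $\theta_0$ satisfies $\langle\tilde g-g(\theta_0,Z),u\rangle\le\langle D(\theta_0+tu,Z),u\rangle$ for all $t>0$ and all $u$, and the right side tends to zero in $L^2$ as $t\downarrow0$.
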